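# Fisher Information Limits Distributed Source Simulation, and the Strong Converse Can Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties observe the two sides of an i.i.d. source and, without communicating, try to produce i.i.d. copies of a target pair. We show that the number of copies they can produce per source symbol may depend on the tolerated error. For an explicit sequence of finite full-support sources and binary symmetric targets, we find the whole limiting trade-off. The least error at normalized rate $t$ tends to the distance of $\mathcal N(0,1+t)$ from $\mathcal N(0,1)$, both in KL divergence and in total variation, when the limit is taken first in the blocklength and then along the sequence.

The obstruction is Fisher information. We prove a single-letter converse of Cramér–Rao type under KL divergence. It applies to sources with maximal correlation in $(0,1)$ and finite $\chi^2(p_Up_V\|p_{UV})$, whenever the maximal correlation of the target exceeds an explicit critical value. For the $q$-ary symmetric source of correlation $1/2$ and the binary symmetric target of correlation $0.15$, the capacity at divergence $\epsilon$ has order $\min\{1+\epsilon,\log q\}$, whereas under Wyner's normalized divergence it has order $\log q$. For the continuous symmetric source and Gaussian targets the critical value is sharp: the capacity is infinite below it and finite above it.

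## 1 Introduction and Main Results

Suppose that Alice holds $U^n$ and Bob holds $V^n$, where $(U^n,V^n)\sim p_{UV}^{\otimes n}$. A *scheme* of rate $R>0$ is a pair of kernels $p_{X^m|U^n}$ and $p_{Y^m|V^n}$ with $m=\lceil Rn\rceil$, applied with independent private randomness. Given a target $p_{XY}$, let
$$
D_n(R)=\inf D\big(p_{X^mY^m}\,\|\,p_{XY}^{\otimes m}\big),\qquad 
\Delta_n(R)=\inf d_{\mathsf{TV}}\big(p_{X^mY^m},p_{XY}^{\otimes m}\big),
$$
where the infima are over all such schemes. Both quantities are nondecreasing in $R$. The associated capacities are
$$
C_\epsilon=\sup\{R:\limsup_n D_n(R)\le\epsilon\},\qquad 
C^{\mathsf{TV}}_\epsilon=\sup\{R:\limsup_n \Delta_n(R)\le\epsilon\},
$$
$$
C_{\mathsf{norm}}=\sup\{R:D_n(R)/n\to0\},
$$
with $\sup\emptyset=0$.

Berg, Shayevitz, Kim and Wang [1] asked for a description of the targets with $D_n(1)\to0$, and noted that rational rates reduce to rate one by taking tensor powers. The case $U=V$, with $U$ uniform and all alphabets finite, is classical. There $C_{\mathsf{norm}}$ is $H(U)$ divided by the Wyner common information of the target [2]. Every $C_\epsilon$, and every $C_\epsilon^{\mathsf{TV}}$ with $\epsilon<1$, has the same value [3]. In particular, the *strong converse* holds: the asymptotic total variation jumps from $0$ to $1$ at a single rate.

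The case left open in [1] is that of sources with no common part in the sense of Gács and Körner [4]. We show that for such sources the jump can be absent.

Let $\mathsf{Sym}(q,\rho)$ be the law in which $U$ is uniform on $q$ symbols, and $V$ is a copy of $U$ with probability $\rho$ and an independent uniform symbol otherwise. For $q=\infty$ the alphabet is $[0,1]$. For $q=2$ the alphabet is $\{\pm1\}$, and this is the doubly symmetric binary source of correlation $\rho$. For $t\ge0$ put
$$
\mathsf d(t)=D\big(\mathcal N(0,1+t)\|\mathcal N(0,1)\big)=\tfrac12\big(t-\log(1+t)\big),\qquad 
\mathsf v(t)=d_{\mathsf{TV}}\big(\mathcal N(0,1+t),\mathcal N(0,1)\big).
$$
These are continuous increasing bijections onto $[0,\infty)$ and $[0,1)$ respectively. We write $t_\epsilon=\mathsf d^{-1}(\epsilon)$.

**Theorem 1.** *For an integer $\ell\ge2$, let*
$$
p_{UV}=\mathsf{Sym}\big(2^{\ell^7},\tfrac1\ell\big)^{\otimes \ell^4}\otimes \mathsf{Sym}\big(2,1-\ell^{-4}\big),\qquad p_{XY}=\mathsf{Sym}\big(2,\tfrac1{2\ell}\big).
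$$
*Then for every $t>0$,*
$$
\lim_{\ell\to\infty}\limsup_{n\to\infty}\big|D_n(4\ell^5t)-\mathsf d(t)\big|=0,\qquad 
\lim_{\ell\to\infty}\limsup_{n\to\infty}\big|\Delta_n(4\ell^5t)-\mathsf v(t)\big|=0 .
$$

These sources are finite and have full support, so they have no common part. By monotonicity in the rate,
$$
\frac{C_\epsilon}{4\ell^5}\to t_\epsilon\quad(\epsilon\ge0),\qquad \frac{C^{\mathsf{TV}}_\epsilon}{4\ell^5}\to \mathsf v^{-1}(\epsilon)\quad(0\le\epsilon<1).
$$
Thus any two distinct tolerances give distinct capacities for every sufficiently large fixed $\ell$. Any positive tolerance can raise the capacity above its vanishing-error value by an arbitrarily large factor.

*Remark 1.* Choose $t$ rational and $\ell$ such that $4\ell^5t$ is an integer, and replace the target by that tensor power. This gives a statement in the rate-one setting of [1]. For every $0<a<b$, there is a finite full-support source and target with $a<D_n(1)<b$ for all large $n$.

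The mechanism is as follows. The empirical correlation of the source fluctuates on the scale $n^{-1/2}$, and neither party sees the fluctuation. If the target is sufficiently correlated, the outputs of every scheme inherit it. An observer of $m$ output pairs can resolve changes of size $m^{-1/2}$, so the error is governed by $m/n$.

The next theorem turns this into a converse for general sources. For $0<\rho<1$ define
$$
\Lambda=\max_{k\in\{1,2,\dots\}}\frac{1+k\rho^{k-1}}{1+\rho^{k-1}},\qquad \rho_*=\rho\Big(1-\frac1\Lambda\Big). \tag{1}
$$
For example, $\rho=1/2$ gives $\Lambda=7/5$ and $\rho_*=1/7$.

**Theorem 2.** *Let the alphabets be arbitrary. Suppose that $p_{UV}$ has maximal correlation $\rho\in(0,1)$ and that $J=\chi^2(p_Up_V\|p_{UV})<\infty$. Let $f(X)$ and $g(Y)$ be bounded, with zero mean, unit variance and correlation $\sigma>\rho_*$ under $p_{XY}$. Let*
$$
\mathcal V=\inf_{a,b\ \mathrm{bounded}}\operatorname{Var}\big(f(X)g(Y)-a(X)-b(Y)\big).
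$$
*Then for every $\epsilon\ge0$,*
$$
C_\epsilon\le(1+t_\epsilon)R_{\mathsf F},\qquad\text{where}\quad R_{\mathsf F}=\frac{J\,\mathcal V}{\Lambda^2(\sigma-\rho_*)^2}. \tag{2}
$$

Here $J$ is the Fisher information of the family $r\,p_{UV}+(1-r)p_Up_V$ at $r=1$. It can remain bounded while the mutual information grows, and this separates the two standard divergence criteria.

**Theorem 3.** *Let $p_{UV}=\mathsf{Sym}(q,1/2)$ and $p_{XY}=\mathsf{Sym}(2,0.15)$. Up to absolute constant factors, for all finite $q\ge2$ and all $\epsilon\ge0$,*
$$
C_\epsilon\asymp\min\{1+\epsilon,\log q\},\qquad C_{\mathsf{norm}}\asymp\log q .
$$

A symbol-by-symbol scheme attains rate one here. Under the criterion of [1], block coding therefore gains at most a constant factor, whereas under Wyner's criterion it gains a factor of order $\log q$. Every converse that uses only $D=o(n)$, as the usual entropy arguments do, must overestimate $C_0$ by an unbounded factor on this family.

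Our last result shows that neither $\rho_*$ nor the coefficient of $t_\epsilon$ in (2) can be improved in general. Let $\mathsf G(\sigma)$ denote a pair of jointly Gaussian standard variables with correlation $\sigma$.

**Theorem 4.** *Let $p_{UV}=\mathsf{Sym}(\infty,\rho)$ and $p_{XY}=\mathsf G(\sigma)$, with $0<\sigma<\rho<1$. If $\sigma<\rho_*$, then $C_0=\infty$. If $\sigma>\rho_*$, then for all $\epsilon\geq 0$,*
$$
t_\epsilon R_{\mathsf F}\le C_\epsilon\le(1+t_\epsilon)R_{\mathsf F},
$$
*where $R_{\mathsf F}$ is given by (2) with $J=\rho/(1-\rho)$ and $\mathcal V=(1-\sigma^2)^2/(1+\sigma^2)$.*

### Related work

The closest work is [1], which gives a hybrid digital–analog inner bound and a rigidity theorem for binary symmetric sources. Earlier obstructions to simulation come from mutual information, maximal correlation [5], hypercontractivity [6], and singular values [7]. The conditions of [5] and [6] do not involve the rate. Simulating one target pair from unlimited samples is a different problem, studied in [8], [9], [10].

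For channel resolvability, normalized and unnormalized divergence lead to the same rate [11]. Schieler and Cuff [12] separated these criteria for the distributions induced by particular good codes. We know of no earlier separation of the optimal rates for classical two-party simulation without communication.

There is a recent quantum analogue. Ao, Philip and Streltsov [13] showed that varentropy, also a second-order quantity, limits the first-order rate of pure-state conversion without communication. Their proof factorizes Schmidt vectors, a structure that classical sources lack. Fisher information was used by Hadar, Liu, Polyanskiy and Shayevitz [14] to bound the communication needed to estimate an unknown correlation. In our problem the source law is known, and the parameter appears only in the proof.

Several of our tools have well-known origins. The schemes combine random hyperplane rounding [15], Krivine's signed tensor powers [16], and a second-moment form of soft covering [2], [17]. Lemma 5 is a counterpart on the cube of the Gaussian projection theorem that Chakrabarti and Regev [18] used for the Gap-Hamming problem. Its proof uses Eldan's decomposition [19] in the Gaussian-channel form of El Alaoui and Montanari [20].

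### Organization

Section 2 collects background. Section 3 constructs the schemes for Theorems 1, 3 and 4. Section 4 proves Theorem 2 and completes Theorems 3 and 4. Section 5 proves the converse part of Theorem 1. Section 6 discusses what remains open, and the Appendix proves three auxiliary lemmas.

## 2 Preliminaries

### 2.1 General Background and Notation

Logarithms are natural. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\mu$ for the uniform law on $\{\pm1\}^m$, and $d_H$ for Hamming distance.

We use two standard facts. First, divergence from a product law is superadditive [1, Lemma 2]:
$$
\sum_{j=1}^m D(p_{X_jY_j}\|p_{XY})\le D(p_{X^mY^m}\|p_{XY}^{\otimes m}). \tag{3}
$$
Second, by Marton's inequality [21], any $X\sim\nu$ on $\{\pm1\}^m$ can be coupled with $X^0\sim\mu$ so that
$$
\mathbb E\,d_H(X,X^0)\le\sqrt{mD(\nu\|\mu)/2}. \tag{4}
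$$

Excess variance will be converted into divergence by the following lemma.

**Lemma 1.** *Let $S_k$ be real statistics that converge in law under $Q_k$ to a centered normal variable of variance at most one. Suppose that for some $t\ge0$,*
$$
\lim_{M\to\infty}\liminf_k\mathbb E_{P_k}\min\{S_k^2,M\}\ge1+t .
$$
*Then $\liminf_k D(P_k\|Q_k)\ge\mathsf d(t)$.*

*Proof.* Apply the Donsker–Varadhan inequality $D(P\|Q)\ge\mathbb E_P\phi-\log\mathbb E_Qe^\phi$ to $\phi=\lambda\min\{S_k^2,M\}$, with $\lambda=t/(2+2t)$. Letting $k\to\infty$ and then $M\to\infty$ gives the lower bound $\lambda(1+t)+\frac12\log(1-2\lambda)=\mathsf d(t)$. ∎

### 2.2 Orthogonal Decomposition

A square-integrable function of i.i.d. variables has an orthogonal Efron–Stein decomposition $F=\sum_{A\subseteq[n]}F_A$. The component $F_A$ depends only on the coordinates in $A$ and has mean zero in each of them. If $p_{UV}$ has maximal correlation $\rho$, then [22, Section 2]
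$$
\mathbb E[F_A(U^n)G_{A'}(V^n)]=0\quad(A\ne A'),\qquad 
\big|\mathbb E[F_A(U^n)G_A(V^n)]\big|\le\rho^{|A|}\|F_A\|_2\|G_A\|_2 . \tag{5}
$$

For $\mathsf{Sym}(q,r)^{\otimes N}$, the conditional expectation operator $T_r$ multiplies $F_A$ by $r^{|A|}$. The maximal correlation is therefore $r$. For finite $q$ and $p\ge1$,
$$
\operatorname{tr}T_r^p=\big(1+(q-1)r^p\big)^N. \tag{6}
$$

## 3 Achievable Rates

### 3.1 Gaussian Codebooks

Let Alice and Bob map their inputs to unit vectors $\mathbf a$ and $\mathbf b$ in $\mathbb R^d$, each taking finitely many values. Put $\kappa=\langle\mathbf a,\mathbf b\rangle$ and fix $\alpha\in(0,1)$. A codebook $\mathbf g$ consists of independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_m\in\mathbb R^d$. The outputs are
$$
X_j=\sqrt\alpha\,\langle\mathbf g_j,\mathbf a\rangle+\sqrt{1-\alpha}\,\zeta_j,\qquad 
Y_j=\sqrt\alpha\,\langle\mathbf g_j,\mathbf b\rangle+\sqrt{1-\alpha}\,\zeta'_j, \tag{7}
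$$
where $\zeta_j,\zeta_j'$ are private standard normal variables. For a binary target, the parties output the signs of (7).

Let $Q_s$ stand for $\mathsf G(s)$ in the Gaussian case and for $\mathsf{Sym}(2,s)$ in the binary case. Averaged over the codebook, the output law is the mixture $\bar Q=\mathbb E\,Q_{\hat\sigma}^{\otimes m}$. Here $\hat\sigma=\alpha\kappa$ in the Gaussian case, and $\hat\sigma=\frac2\pi\arcsin(\alpha\kappa)$ in the binary case.

Write $\mathcal I=I(\mathbf g;X^m,Y^m)$. Each fixed codebook defines a legitimate scheme. Averaging over codebooks, and using Pinsker's inequality for the second bound, gives for the target $Q_\sigma$
$$
D_n(R)\le\mathcal I+D(\bar Q\|Q_\sigma^{\otimes m}),\qquad 
\Delta_n(R)\le\sqrt{\mathcal I/2}+d_{\mathsf{TV}}(\bar Q,Q_\sigma^{\otimes m}). \tag{8}
$$
The next two lemmas bound the two terms.

**Lemma 2.** *Let $(\mathbf a',\mathbf b')$ be a conditionally independent copy of $(\mathbf a,\mathbf b)$ given $\kappa$. Let $\Omega$ be the largest absolute inner product between one of $\mathbf a,\mathbf b$ and one of $\mathbf a',\mathbf b'$. Then*
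$$
\mathcal I\le\log\mathbb E\,e^{c_\alpha m\Omega},\qquad c_\alpha=8/(1-\alpha)^2 .
$$

*Proof.* By data processing it suffices to treat the Gaussian outputs $Z=(X^m,Y^m)$. Since $\mathbf g$ is independent of $\kappa$, Jensen's inequality gives
$$
\mathcal I\le I(\mathbf g;Z\mid\kappa)\le\log\mathbb E\int\frac{p(z\mid\mathbf g,\kappa)^2}{p(z\mid\kappa)}\,dz .
$$
Expand the square using the two copies, and integrate over $\mathbf g$. The integral becomes the $m$th power of
$$
\int_{\mathbb R^2}\frac{\varphi_4(z,z)}{\varphi_2(z)}\,dz ,
$$
where $\varphi_2$ and $\varphi_4$ are centered Gaussian densities with respective covariances
$$
\Sigma=\begin{pmatrix}1&\alpha\kappa\\ \alpha\kappa&1\end{pmatrix},\qquad 
\begin{pmatrix}\Sigma&\Gamma\\ \Gamma^{T}&\Sigma\end{pmatrix}.
$$
The entries of $\Gamma$ are $\alpha$ times the four inner products.

Put $A=\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$. The larger covariance dominates $(1-\alpha)I$, and $(1-\alpha)I\preceq\Sigma\preceq2I$. Hence
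$$
\|A\|\le\frac{1+\alpha}2,\qquad \|A\|\le\frac{2\Omega}{1-\alpha}.
$$
After whitening by $\Sigma^{-1/2}$, the integrand is the $\mathcal N(0,I-A^TA)$ density evaluated at $(I-A^T)z$. Its integral is
$$
\frac1{\det(I-A)}\le(1-\|A\|)^{-2}\le\exp\frac{2\|A\|}{1-\|A\|}\le e^{c_\alpha\Omega}.\qquad∎
$$

Let $i_\sigma$ be the Fisher information of $(Q_s)$ at $\sigma$. It equals $1/(1-\sigma^2)$ in the binary case and $(1+\sigma^2)/(1-\sigma^2)^2$ in the Gaussian case.

**Lemma 3.** *Suppose that $|\hat\sigma|$ is bounded away from $1$, and that $\sqrt{m\,i_\sigma}\,(\hat\sigma-\sigma)$ converges to $\mathcal N(0,t)$ in law and in second moment, where $t\geq0$. Then*
$$
\limsup_m D(\bar Q\|Q_\sigma^{\otimes m})\le\mathsf d(t),\qquad \limsup_m d_{\mathsf{TV}}(\bar Q,Q_\sigma^{\otimes m})\le\mathsf v(t).
$$

The proof is in Section 7.1. In each application, $\hat\sigma$ is a smooth function of averages of bounded i.i.d. variables. The hypothesis then follows from the delta method and boundedness of fourth moments.

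### 3.2 The Bilinear Scheme

Let $\mathbf e(1),\dots,\mathbf e(q)$ be the vertices of a regular simplex, so that
$$
\langle\mathbf e(u),\mathbf e(v)\rangle=\frac{q\,\mathbf 1\{u=v\}-1}{q-1}.
$$
For a string, put $\mathbf e(u^N)=N^{-1/2}(\mathbf e(u_1),\dots,\mathbf e(u_N))$. The *overlap* of two strings is the inner product of these unit vectors. Under $\mathsf{Sym}(q,r)^{\otimes N}$, the overlap has
$$
\text{mean }r\qquad\text{and variance }\ \frac{1-r}{N}\Big(r+\frac1{q-1}\Big). \tag{9}
$$
It depends only on the pattern of agreements. That pattern is independent of either string taken alone.

The Kearns–Saul inequality [23] states that a Bernoulli variable $B$ of mean $p<1/2$ satisfies
$$
\log\mathbb Ee^{\lambda(B-p)}\le\frac{(1-2p)\lambda^2}{4\log((1-p)/p)}.
$$
It follows that the overlap $\omega$ of two independent uniform strings satisfies $\mathbb Ee^{\lambda\omega}\le e^{v\lambda^2/2}$, with $v=1/(N\log q)$. For $q=2$ this is Hoeffding's bound. Averaging over a Gaussian $\lambda$ gives $\mathbb Ee^{\beta\omega^2/(2v)}\le(1-\beta)^{-1/2}$ for $0\le\beta<1$. For two independent overlaps of this kind, the arithmetic–geometric mean inequality then gives
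$$
\mathbb Ee^{\lambda|\omega_1\omega_2|}\le\big(1-\lambda\sqrt{v_1v_2}\big)^{-1}\qquad\text{if }0\le\lambda\sqrt{v_1v_2}<1. \tag{10}
$$

Now suppose that the input consists of two independent blocks $\mathsf{Sym}(q_i,r_i)^{\otimes N_i}$, $i=1,2$. In the *bilinear scheme*, each party uses the tensor product of the vectors $\mathbf e$ of its two blocks. Then $\kappa$ is the product of the two overlaps.

Each of the four inner products in Lemma 2 has the law of $\omega_1\omega_2$, because each party's input is independent of $\kappa$. Bound $\Omega$ by the sum of their absolute values and apply Hölder's inequality and (10). This yields
$$
\mathcal I\le-\log\left(1-\frac{4c_\alpha m}{\sqrt{N_1N_2\log q_1\log q_2}}\right), \tag{11}
$$
provided that the fraction is less than one.

### 3.3 Direct Parts of the Theorems

*Theorem 1.* Use the bilinear scheme with binary outputs. The two blocks are the $\ell^4n$ large-alphabet pairs and the $n$ binary pairs. Choose $\alpha$ so that
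$$
\tfrac2\pi\arcsin\big(\alpha\,\ell^{-1}(1-\ell^{-4})\big)=\tfrac1{2\ell}.
$$
Then $\alpha\to\pi/4$ as $\ell\to\infty$. At rate $4\ell^5t$, (11) gives $\mathcal I=O(\ell^{-1/2})$.

By (9), the limiting variance of $\sqrt n(\kappa-\mathbb E\kappa)$ is $\ell^{-5}(1+O(1/\ell))$. The derivative of $\hat\sigma$ with respect to $\kappa$, taken at $\mathbb E\kappa$, tends to $1/2$. Lemma 3 therefore applies with a parameter that tends to $4\ell^5t\cdot\frac14\ell^{-5}=t$. By (8), both upper bounds follow.

*Theorem 3.* Rate one is achievable exactly. Each party maps $\lfloor q/2\rfloor$ symbols to each sign, and maps a leftover symbol to a private fair coin. This gives unbiased bits of correlation at least $1/3$, and independent flips reduce the correlation to $0.15$.

For higher rates, apply the bilinear scheme to the two halves of the input. Since $\frac2\pi\arcsin\frac14>\frac1{2\pi}>0.15$, there is an absolute constant $\alpha<1$ with $\frac2\pi\arcsin(\alpha/4)=0.15$. By (11), there is an absolute $c_1>0$ such that $\limsup_n\mathcal I=O(R/\log q)$ for $R\le c_1\log q$. By (9), Lemma 3 applies with $t=O(R)$, uniformly in $q$. Hence, for an absolute $c_2$,
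$$
\limsup_nD_n(R)\le c_2R\qquad\text{for all }R\le c_1\log q .
$$
Thus $C_\epsilon\ge\max\{1,\min\{\epsilon/c_2,\,c_1\log q\}\}$ and $C_{\mathsf{norm}}\ge c_1\log q$.

*Theorem 4.* Quantize the input into $q=2^{n^2}$ equal intervals, obtaining $\mathsf{Sym}(q,\rho)^{\otimes n}$. Let $k$ attain the maximum in (1). For $\beta\in[0,1]$ take
$$
\mathbf a=\big(\sqrt{1-\beta}\,\mathbf e(U^n),\ \sqrt\beta\,\mathbf e(U^n)^{\otimes k}\big),\qquad 
\mathbf b=\big(\sqrt{1-\beta}\,\mathbf e(V^n),\ -\sqrt\beta\,\mathbf e(V^n)^{\otimes k}\big).
$$
Then $\kappa$ is the polynomial $\xi(x)=(1-\beta)x-\beta x^k$ evaluated at the overlap. We have
$$
\rho\,\xi'(\rho)=\Lambda\big(\xi(\rho)-\rho_*\big), \tag{12}
$$
since both sides are affine in $\beta$ and, by (1), agree at $\beta=0$ and $\beta=1$.

Each inner product in Lemma 2 is bounded in absolute value by $|\omega|$, where $\omega$ is the overlap of two independent uniform strings. Such strings agree somewhere with probability at most $n/q$. Hence $\mathbb Ee^{\lambda|\omega|}\le e^{\lambda/(q-1)}+ne^\lambda/q\to1$ for $0\le\lambda=O(n)$. By Hölder's inequality, $\mathcal I\to0$ for every fixed $R$ and $\alpha$.

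Given $s\in(\sigma,\rho]$, choose $\beta$ with $\xi(\rho)=s$, and set $\alpha=\sigma/s$. By (9) and (12), Lemma 3 applies with
$$
t=R\,i_\sigma\,\alpha^2\Lambda^2(s-\rho_*)^2\,\frac{1-\rho}{\rho}.
$$
If $\sigma<\rho_*$, take $s=\rho_*$. Then $t=0$ at every rate, so $C_0=\infty$. If $\sigma>\rho_*$, let $s\downarrow\sigma$. Then $t\to R/R_{\mathsf F}$, which gives $C_\epsilon\ge t_\epsilon R_{\mathsf F}$.

## 4 The Fisher Information Converse

### 4.1 Proof of Theorem 2

Let $w=d(p_Up_V)/dp_{UV}$, and define the score
$$
L=\sum_{i=1}^n\big(1-w(U_i,V_i)\big).
$$
Then $\mathbb E[L\mid U^n]=\mathbb E[L\mid V^n]=0$ and $\mathbb EL^2=nJ$. The next lemma shows that strongly correlated local functions must respond to the score.

**Lemma 4.** *For bounded $F=F(U^n)$ and $G=G(V^n)$,*
$$
\mathbb E[FGL]\ge\Lambda\Big(\operatorname{Cov}(F,G)-\rho_*\frac{\mathbb EF^2+\mathbb EG^2}{2}\Big).
$$

*Proof.* Multiplication by $w(U_i,V_i)$ replaces the law of the $i$th pair by the product of its marginals. In the expansion $\mathbb E[FG]=\sum_A\mathbb E[F_AG_A]$, this removes exactly the terms with $i\in A$. Therefore
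$$
\mathbb E[FGL]=\sum_A|A|\,\mathbb E[F_AG_A]
=\Lambda\operatorname{Cov}(F,G)+\sum_{A\ne\emptyset}(|A|-\Lambda)\,\mathbb E[F_AG_A].
$$
For every integer $k\ge1$ we have $|k-\Lambda|\rho^k\le(\Lambda-1)\rho=\Lambda\rho_*$. This is immediate for $k\le\Lambda$, and for $k>\Lambda$ it is a rearrangement of (1). Now apply (5) and orthogonality. ∎

Fix a rate $R$ and a sequence of schemes whose divergences have upper limit at most $\epsilon$. Fix bounded $a,b$ such that $h(x,y)=f(x)g(y)-a(x)-b(y)$ has mean zero under $p_{XY}$, and fix $v>\operatorname{Var}h$. Put
$$
S=\frac1{\sqrt{mv}}\sum_{j=1}^m h(X_j,Y_j),\qquad \hat L=\frac{L}{\sqrt{nJ}}.
$$

Apply Lemma 4 to $F_j=\mathbb E[f(X_j)\mid U^n]$ and $G_j=\mathbb E[g(Y_j)\mid V^n]$. By (3) and Pinsker's inequality, the average of $d_{\mathsf{TV}}(p_{X_jY_j},p_{XY})$ tends to zero. Hence the average of $\operatorname{Cov}(F_j,G_j)$ tends to $\sigma$, and the averages of $\mathbb EF_j^2$ and $\mathbb EG_j^2$ are at most $1+o(1)$. The terms $a(X_j)$ and $b(Y_j)$ are orthogonal to $L$. It follows that
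$$
\liminf_n\mathbb E[S\hat L]\ge\sqrt u,\qquad u=\frac{R\,\Lambda^2(\sigma-\rho_*)^2}{Jv}.
$$

We next check that this covariance does not come from rare events. Under the target law, Hoeffding's inequality shows that $\mathbb Ee^{\lambda S^2}$ is bounded in $n$ for some $\lambda>0$. By the Donsker–Varadhan inequality, $\mathbb ES^2$ is then bounded under the simulated law. Also, $\hat L^2$ is uniformly integrable, since $\hat L$ converges in law to a standard normal variable and $\mathbb E\hat L^2=1$. By Cauchy–Schwarz,
$$
\mathbb E[S\hat L]\le\sqrt{\mathbb E\min\{S^2,M\}}+\sqrt{\mathbb ES^2\;\mathbb E[\hat L^2\,;S^2>M]},
$$
and the last term tends to zero as $M\to\infty$, uniformly in large $n$.

If $u>1$, Lemma 1 now gives $\mathsf d(u-1)\le\epsilon$. In either case $u\le1+t_\epsilon$. Taking the infimum over $a$, $b$ and $v$ proves the theorem. ∎

### 4.2 Converse Parts of Theorems 3 and 4

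For $\mathsf{Sym}(q,\rho)$ we have $w\le1/(1-\rho)$. Hence $J\le\rho/(1-\rho)$, with equality when $q=\infty$.

In Theorem 3 we have $J\le1$ and $\sigma=0.15>1/7=\rho_*$. Theorem 2 gives $C_\epsilon=O(1+t_\epsilon)=O(1+\epsilon)$.

For the other bound, suppose that a sequence of schemes has divergence $D=o(n)$. By (3), the average $\bar p$ of the laws $p_{X_jY_j}$ tends to $p_{XY}$. Therefore
$$
n\log q\ge I(X^m;Y^m)\ge2(m\log2-D)-mH(\bar p)=m\big(I(X;Y)-o(1)\big).
$$
Thus $C_\epsilon\le C_{\mathsf{norm}}=O(\log q)$, which completes Theorem 3.

For Theorem 4, a direct computation under $\mathsf G(\sigma)$ gives
$$
\operatorname{Var}\Big(XY-\frac{\sigma}{1+\sigma^2}(X^2+Y^2)\Big)=\frac{(1-\sigma^2)^2}{1+\sigma^2}.
$$
Apply Theorem 2 with $f,g$ equal to normalized truncations of $X,Y$, and with $a=\sigma f^2/(1+\sigma^2)$ and $b=\sigma g^2/(1+\sigma^2)$. Letting the truncation level grow completes the proof. ∎

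## 5 The Converse Part of Theorem 1

Theorem 2 falls short of Theorem 1 in two ways. It accounts for the variance $t$ inherited from the source, but not for the further unit of variance that the parties cannot suppress. It also relies on expectations, which a constant total variation error does not control accurately. We address these two points in turn.

Fix $t>0$, and put
$$
\rho=1/\ell,\qquad \sigma=\rho/2,\qquad q=2^{\ell^7},\qquad N=\ell^4n,\qquad m=\lceil4\ell^5tn\rceil .
$$
In this section $U,V\in[q]^N$ are the $q$-ary parts of the inputs, $K$ is the list of all $2n$ input bits, and $X,Y\in\{\pm1\}^m$ are the outputs. We reveal $K$ to both parties, which only enlarges the class of schemes. The test statistic is
$$
S=\frac{\langle X,Y\rangle-\sigma m}{\sqrt m}.
$$

Unless stated otherwise, limits are taken along an arbitrary sequence of schemes with $\ell\to\infty$ and $n\ge n_0(\ell)$. The threshold $n_0(\ell)\ge\ell$ depends only on $\ell$ and $t$, and is chosen in the proof of Lemma 7.

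Call a scheme *regular* if $D(p_X\|\mu)\le2n$ and $D(p_Y\|\mu)\le2n$. For a regular scheme,
$$
D(p_{X|K}\|\mu\mid p_K)=D(p_X\|\mu)+I(X;K)\le4n, \tag{13}
$$
and the same holds for $Y$.

**Proposition 1.** *For regular schemes and every $a>0$,*
$$
\limsup\Pr(|S|\le a)\le2\Phi\big(a/\sqrt{1+t}\big)-1 .
$$

Generate the source using independent Bernoulli($\rho$) variables $B_1,\dots,B_N$. If $B_i=1$ then $V_i=U_i$, and otherwise $V_i$ is drawn afresh. Define
$$
W=\big(K,B,(U_i)_{i:B_i=1}\big),\qquad L=\sum_{i=1}^N\frac{B_i-\rho}{1-\rho},\qquad \hat L=\frac{L}{\sqrt{N\rho/(1-\rho)}}.
$$
Then $\hat L$ is a function of $W$ and is asymptotically standard normal. The outputs $X$ and $Y$ are independent given $W$.

### 5.1 Fluctuations That Cannot Be Suppressed

**Lemma 5.** *Let $X,Y\in\{\pm1\}^m$ be independent given $W$. Suppose that $D(p_{X|W}\|\mu\mid p_W)$ and $D(p_{Y|W}\|\mu\mid p_W)$ are at most $\gamma m$, where $0<\gamma\le1$. Then, on an extended probability space,*
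$$
\langle X,Y\rangle/\sqrt m=S_0+G+E,\qquad \mathbb EE^2\le40\gamma^{1/6},
$$
*where $G$ is a normalized sum of $m$ independent fair signs and is independent of $(W,S_0)$.*

*Proof.* Let $s=\gamma^{1/3}$ and $Z=\sqrt s\,X+\zeta$, where $\zeta$ is an independent standard Gaussian vector. Then $I(X;Z\mid W)\le sm/2$. Comparing the conditional mean with the estimator $Z/\sqrt s$ also gives
$$
\mathbb E\big[\operatorname{Cov}(X\mid W,Z)\mid W\big]\preceq I/s .
$$

Using (4) and fresh randomness, couple $X$ with an $X^0$ that is uniform given $(W,Z)$. Likewise, couple $Y$ with a $Y^0$ that is uniform given $W$. By Jensen's inequality,
$$
\mathbb E\|X-X^0\|^2\le4m\sqrt s,\qquad \mathbb E\|Y-Y^0\|^2\le4m\sqrt\gamma .
$$
Given $W$, the triple $(X,Z,X^0)$ is independent of $(Y,Y^0)$.

Put $e=X-X^0-\mathbb E[X\mid W,Z]$, and define
$$
S_0=\frac{\langle\mathbb E[X\mid W,Z],Y\rangle}{\sqrt m},\qquad G=\frac{\langle X^0,Y\rangle}{\sqrt m},\qquad E=\frac{\langle e,Y\rangle}{\sqrt m}.
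$$
Since $X^0$ is uniform given $(W,Z,Y)$, the variable $G$ has the stated properties.

Let $\Sigma_W=\mathbb E[ee^T\mid W]$. Then $\Sigma_W\preceq(2/s+2)I\preceq(4/s)I$. Moreover, $e$ is $X-X^0$ centered given $(W,Z)$, so $\mathbb E\operatorname{tr}\Sigma_W\le4m\sqrt s$. Writing $Y=Y^0+(Y-Y^0)$, we obtain
$$
m\,\mathbb EE^2=\mathbb E[Y^T\Sigma_WY]\le2\,\mathbb E\operatorname{tr}\Sigma_W+\frac8s\,\mathbb E\|Y-Y^0\|^2\le40m\gamma^{1/6}.\qquad∎
$$

We now check the hypothesis for regular schemes. The symbols $U_i$ are independent given $K$, so every fixed set $A$ satisfies
$$
I(X;U_A\mid K)\le\sum_{i\in A}I(X;U_i\mid U^{i-1},K).
$$
Since $B$ is independent of $(U,K,X)$, averaging over $A=\{i:B_i=1\}$ gives
$$
I(X;W\mid K)\le\rho\,I(X;U\mid K)\le\rho m\log2 .
$$
The same holds for $Y$ by symmetry. Together with (13), this allows $\gamma=O(1/\ell)$.

Let $\psi$ be a Schwartz function. Taylor expansion in each of the $m$ signs gives
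$$
\mathbb E[G\psi(x+G)]=\mathbb E\psi'(x+G)+O(m^{-1/2}),
$$
uniformly in $x$. Conditioning on $S_0$ and using $\mathbb EE^2\to0$, we conclude that
$$
\mathbb E[G\psi(S)]-\mathbb E\psi'(S)\to0,\qquad\text{with $G$ independent of $\hat L$.} \tag{14}
$$

### 5.2 Fluctuations Inherited From the Source

We need a version of Lemma 4 that remains valid when the scheme succeeds only on part of the probability space. We obtain it by continuing the source correlation to complex values. The required estimate is proved in Section 7.2.

**Lemma 6.** *Let $b\ge2$ and $M\ge0$, and let $g$ be entire with period $2\pi i$. Suppose that $|g|\le1$ on $[-b,b]$ and that $|g(w)|\le e^M$ for $|\operatorname{Re}w|\le b$. Then $|g'(0)|\le c\,(1+Me^{-b/2})$, where $c$ is an absolute constant.*

**Lemma 7.** *For regular schemes and every Schwartz function $\psi$ with compactly supported Fourier transform,*
$$
\mathbb E[\hat L\psi(S)]-\sqrt t\,\mathbb E\psi'(S)\to0 .
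$$

*Proof.* Write $\psi(x)=\int\hat\psi(\theta)e^{i\theta x}d\theta$, with $\hat\psi$ supported in $[-\theta_0,\theta_0]$ for a positive integer $\theta_0$.

*Step 1: a local modification.* By (4) and (13), Alice can generate from $(X,K)$ a string $X^0$ that is uniform given $K$ and satisfies $\mathbb E\,d_H(X,X^0)\le\sqrt{2mn}$. Let $\tilde X=X$ if $d_H(X,X^0)\le\rho^2m$, and let $\tilde X$ be the zero vector otherwise. By Markov's inequality,
$$
\Pr(\tilde X\ne X)\le\rho^{-2}\sqrt{2n/m}=O(\ell^{-1/2}).
$$
Bob defines $\tilde Y$ in the same way. Since $\mathbb E\hat L^2=1$, it suffices to prove the lemma for $\tilde S=(\langle\tilde X,\tilde Y\rangle-\sigma m)/\sqrt m$.

*Step 2: complex correlations.* Keep these local rules and the law of $K$ fixed. Let $\mathbb E_r$ denote expectation when $(U,V)\sim\mathsf{Sym}(q,r)^{\otimes N}$. Each output probability is a polynomial in $r$, so $\mathbb E_z$ is defined for complex $z$.

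Let $(\tilde X',X^{0\prime})$ be the result of running Alice's rule on $(V,K)$ with independent private randomness. Define $\tilde Y'$ by running Bob's rule on $(U,K)$. For vector-valued $F,G$ and $r=|z|\le1$, Section 2.2 gives
$$
\big|\mathbb E_z\langle F(U),G(V)\rangle\big|\le\tfrac12\sum_A r^{|A|}\big(\|F_A\|_2^2+\|G_A\|_2^2\big)
=\tfrac12\mathbb E_r\langle F(U),F(V)\rangle+\tfrac12\mathbb E_r\langle G(U),G(V)\rangle .
$$
For each value of $K$ and each $d$, apply this to $F=\mathbb E[\tilde X^{\otimes d}\mid U,K]$ and $G=\mathbb E[\tilde Y^{\otimes d}\mid V,K]$. Summing the exponential series shows that for complex $\eta$ with $|\eta|\le\lambda$,
$$
\big|\mathbb E_ze^{\eta\langle\tilde X,\tilde Y\rangle}\big|\le\tfrac12\mathbb E_re^{\lambda\langle\tilde X,\tilde X'\rangle}+\tfrac12\mathbb E_re^{\lambda\langle\tilde Y,\tilde Y'\rangle}. \tag{15}
$$

*Step 3: a growth bound.* In this step $\ell$ and $\theta_0$ are fixed and $n\to\infty$. Let $4\rho^2\le r\le1/4$ and $\lambda=\theta_0\rho/(r\sqrt m)$.

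Condition on $K$. For $A\subseteq[m]$, put
$$
f^{A}(U)=\mathbb E\Big[\prod_{j\in A}X^0_j\ \Big|\ U,K\Big],\qquad a_A=\langle f^A,T_rf^A\rangle\ge0 .
$$
The products $\prod_{j\in A}X_j^0$ are orthonormal, because $X^0$ is uniform. By Bessel's inequality, $\sum_A\langle f^A,\chi\rangle^2\le1$ for every unit eigenfunction $\chi$ of $T_r$. Since $\|f^A\|_2\le1$, Jensen's inequality and (6) give, for $p>1$,
$$
\sum_Aa_A^p\le\sum_A\langle f^A,T_r^pf^A\rangle\le\operatorname{tr}T_r^p\le e^{Nqr^p}.
$$
Let $p'$ be the conjugate exponent. Using $xy\le x^{p'}+y^p$, we get
$$
\mathbb E_r\big[e^{\lambda\langle X^0,X^{0\prime}\rangle}\mid K\big]
=(\cosh\lambda)^m\sum_A(\tanh\lambda)^{|A|}a_A
\le e^{m\lambda^2/2}\big(e^{m\lambda^{p'}}+e^{Nqr^p}\big).
$$

Choose $p$ by $(2r)^{p-1}=\lambda$. Then $\lambda^{p'}=2r\lambda$ and $r^p=2^{1-p}r\lambda$. As $n\to\infty$, the exponent $p$ tends to infinity uniformly in $r$, while $Nq/m$ stays bounded. For large $n$, the last display is therefore at most $2e^{m\lambda^2/2+2r\lambda m}$.

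By Step 1,
$$
\langle\tilde X,\tilde X'\rangle\le\max\{0,\ \langle X^0,X^{0\prime}\rangle+4\rho^2m\}.
$$
Recall that $4\rho^2\le r$, that $m\lambda^2$ is bounded, and that $r\lambda m=\theta_0\rho\sqrt m\to\infty$. For large $n$ we obtain
$$
\mathbb E_re^{\lambda\langle\tilde X,\tilde X'\rangle}\le1+2e^{m\lambda^2/2+3r\lambda m}\le e^{4\theta_0\rho\sqrt m}. \tag{16}
$$
The same bound holds for Bob. The required size of $n$ does not depend on the scheme or on $r$. We choose $n_0(\ell)$ so that (16) holds for all integers $1\le\theta_0\le\ell$.

*Step 4: differentiation.* For $|\theta|\le\theta_0$, define
$$
g(w)=\mathbb E_{\rho e^w}\exp\big(i\theta e^{-w}\langle\tilde X,\tilde Y\rangle/\sqrt m\big),\qquad b=\log\frac1{4\rho}.
$$
This function is entire and has period $2\pi i$. For real $w\in[-b,b]$ it is the expectation of a variable of modulus one, so $|g(w)|\le1$. If $|\operatorname{Re}w|\le b$, then $r=|\rho e^w|$ lies in $[4\rho^2,1/4]$, and (15) and (16) give $|g(w)|\le e^{4\theta_0\rho\sqrt m}$. By Lemma 6,
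$$
|g'(0)|=O\big(1+\theta_0\rho^{3/2}\sqrt m\big).
$$

On the other hand, $\rho\,\frac{d}{dr}\mathbb E_r\Psi\big|_{r=\rho}=\mathbb E[L\Psi]$ for every function $\Psi$ of the outputs. With $Z=\sigma\sqrt m+\tilde S$, this gives
$$
g'(0)=\mathbb E[Le^{i\theta Z}]-i\theta\,\mathbb E[Ze^{i\theta Z}].
$$
Multiply by $\hat\psi(\theta)e^{-i\theta\sigma\sqrt m}$ and integrate over $\theta$. Since $x\psi'(x)$ is bounded, we obtain
$$
\big|\mathbb E[L\psi(\tilde S)]-\sigma\sqrt m\,\mathbb E\psi'(\tilde S)\big|\le c_\psi\big(1+\rho^{3/2}\sqrt m\big).
$$
Finally, divide by $\sqrt{N\rho/(1-\rho)}$. The coefficient $\sigma\sqrt m$ becomes $\sqrt t+o(1)$, and the right side becomes $O(\ell^{-1/2})$. ∎

### 5.3 Completion of the Proof

The following lemma, proved in Section 7.3, turns the two identities into anti-concentration.

**Lemma 8.** *Let $S$ take values in $[-\infty,\infty]$, let $\Gamma$ be standard normal, and let $v>0$. Suppose that $\mathbb E[\Gamma\psi(S)]=v\,\mathbb E\psi'(S)$ for all smooth compactly supported $\psi$. Then $\Pr(|S|\le a)\le2\Phi(a/v)-1$ for all $a>0$.*

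*Proof of Proposition 1.* Pass to a subsequence that attains the upper limit and along which $(S,\hat L,G)$ converges in law in $[-\infty,\infty]\times\mathbb R^2$. In the limit, $L_\infty$ and $G_\infty$ are independent standard normal variables. Hence
$$
\Gamma=\frac{G_\infty+\sqrt t\,L_\infty}{\sqrt{1+t}}
$$
is standard normal.

The variables $\hat L$ and $G$ are bounded in $L^2$, so (14) and Lemma 7 pass to the limit and give
$$
\mathbb E[\Gamma\psi(S_\infty)]=\sqrt{1+t}\;\mathbb E\psi'(S_\infty).
$$
The test functions of Lemma 7 are dense in the Schwartz space, so this identity holds for all smooth compactly supported $\psi$. Apply Lemma 8, and then the portmanteau theorem to the closed interval $[-a,a]$. ∎

*Divergence.* A scheme that is not regular has divergence greater than $2n$, which tends to infinity. For regular schemes, Proposition 1 and Fatou's lemma give
$$
\liminf\mathbb E\min\{S^2,M\}\ge\mathbb E\min\{(1+t)\zeta^2,M\},\qquad\zeta\sim\mathcal N(0,1).
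$$
Under the target law, $S$ converges to $\mathcal N(0,1)$. By Lemma 1, the divergence has lower limit at least $\mathsf d(t)$.

*Total variation.* Given an arbitrary scheme, let
$$
\mathcal A=\{x:p_X(x)\le e^n2^{-m}\},\qquad \mathcal B=\{y:p_Y(y)\le e^n2^{-m}\}.
$$
Each set has $\mu$-measure at least $1-e^{-n}$. Let each party replace an output outside its set by a fresh uniform string. The new marginals have density at most $e^n+1\le e^{2n}$ with respect to $\mu$, so the new scheme is regular.

Consider the event $\{X\in\mathcal A,\ Y\in\mathcal B,\ |S|\le a\}$. Its probability under the original scheme is at most $\Pr(|S|\le a)$ under the new scheme. Its probability under the target law tends to $2\Phi(a)-1$. By Proposition 1, the total variation has lower limit at least
$$
\sup_{a>0}\Big(2\Phi(a)-2\Phi\big(a/\sqrt{1+t}\big)\Big)=\mathsf v(t).
$$

Both bounds hold along every sequence with $n\ge n_0(\ell)$. Together with Section 3.3, they prove Theorem 1. ∎

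## 6 Summary and Discussion

With perfect common randomness, the simulation capacity does not depend on which of the usual error criteria is chosen. Without a common part, it can depend both on the tolerance and on whether the divergence is normalized. On the family of Theorem 1 the limiting error curve is continuous and strictly increasing, and we determined it in divergence and in total variation. A characterization of the simulable distributions sought in [1] must therefore be sensitive to bounded divergences. Theorem 2 gives one such constraint, and Theorem 4 shows that its critical correlation is sharp.

Several questions remain open. Theorem 1 is exact only in the limit $\ell\to\infty$, and we do not know the exact curve for a fixed finite source on which the strong converse fails. We do not know whether it can fail when the source itself is doubly symmetric binary. Theorem 2 is proved only for divergence. Theorem 4 leaves an additive gap of $R_{\mathsf F}$ and does not cover $\sigma=\rho_*$. Finally, the linear communication cost of the Gap-Hamming problem [18] suggests that the obstruction may survive $o(n)$ bits of interaction, but our proofs do not show this.

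## 7 Appendix

### 7.1 Proof of Lemma 3

Let $\xi=\sqrt{m\,i_\sigma}(\hat\sigma-\sigma)$, and let $S$ be the score of the $m$ samples at $\sigma$, normalized to have unit variance under $Q_\sigma^{\otimes m}$. Let $\xi_\infty\sim\mathcal N(0,t)$ and $\zeta\sim\mathcal N(0,1)$ be independent.

For the divergence, use the identity
$$
D(\bar Q\|Q_\sigma^{\otimes m})=m\,\mathbb E\,D(Q_{\hat\sigma}\|Q_\sigma)-I(\hat\sigma;X^m,Y^m).
$$
The ratio $D(Q_s\|Q_\sigma)/(s-\sigma)^2$ is bounded on the range of $\hat\sigma$ and tends to $i_\sigma/2$ as $s\to\sigma$. Since $\xi^2$ is uniformly integrable, the first term tends to $t/2$.

Given $\xi=h$, the central limit theorem shows that $S$ is asymptotically $\mathcal N(h,1)$, uniformly for bounded $h$. Thus $(\xi,S)$ converges in law to $(\xi_\infty,\xi_\infty+\zeta)$. By data processing and lower semicontinuity, the mutual information has lower limit at least $\frac12\log(1+t)$. This proves the first claim.

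For total variation, note that in both families the log-density is smooth in $s$, with third derivative bounded near $\sigma$ by a multiple of $1+x^2+y^2$. Taylor's theorem therefore gives, under $Q_\sigma^{\otimes m}$ and uniformly for $|h|\le M$,
$$
\log\frac{dQ^{\otimes m}_{\sigma+h/\sqrt{mi_\sigma}}}{dQ_\sigma^{\otimes m}}=hS-\frac{h^2}2+o_P(1).
$$
Hence $d\bar Q/dQ_\sigma^{\otimes m}$ is bounded below by a variable that converges in law to
$$
\mathbb E\big[e^{\xi_\infty\zeta-\xi_\infty^2/2}\,\mathbf 1\{|\xi_\infty|\le M\}\ \big|\ \zeta\big].
$$
As $M\to\infty$, this increases to the density of $\mathcal N(0,1+t)$ with respect to $\mathcal N(0,1)$, evaluated at $\zeta$. The second claim follows from the identity $1-d_{\mathsf{TV}}(P,Q)=\mathbb E_Q\min\{1,dP/dQ\}$. ∎

### 7.2 Proof of Lemma 6

On the rectangle $|x|<b$, $0<y<2\pi$, consider
$$
h_\pm(x,y)=\frac2\pi\arg\tanh\frac{b\pm x+iy}{4}=\frac2\pi\arctan\frac{\sin(y/2)}{\sinh((b\pm x)/2)}.
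$$
These functions are harmonic and nonnegative. On each open vertical side, one of them tends to $1$. On the closed horizontal sides, $|g|\le1$ by periodicity. The maximum principle for subharmonic functions gives
$$
\log|g(x+iy)|\le M(h_++h_-).
$$
Using periodicity for negative $y$, we get $\log|g(x+iy)|\le c'Me^{-b/2}|y|$ for $|x|,|y|\le1$, where $c'$ is absolute. Cauchy's estimate on the circle of radius $(1+Me^{-b/2})^{-1}$ about the origin proves the lemma. ∎

### 7.3 Proof of Lemma 8

Let
$$
F(x)=\Pr(-\infty<S\le x),\qquad u(x)=-\mathbb E[\Gamma\,;-\infty<S\le x].
$$
By Fubini's theorem and the hypothesis,
$$
\int\psi'u\,dx=\mathbb E[\Gamma\psi(S)]=v\int\psi'\,dF .
$$
Hence $v\,dF=(u+c)\,dx$ for some constant $c$. Since $u(-\infty)=0$ and $dF$ is a finite positive measure, $c=0$.

Among events of probability $F(x)$, the integral of $-\Gamma$ is largest on $\{\Gamma\le\Phi^{-1}(F(x))\}$. Therefore
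$$
vF'(x)=u(x)\le\varphi\big(\Phi^{-1}(F(x))\big)\qquad\text{almost everywhere.}
$$
So $\Phi^{-1}\circ F$ is $(1/v)$-Lipschitz on the interval where $0<F<1$. If that interval is empty, then $F$ is constant and there is nothing to prove. Otherwise the Lipschitz bound forces the interval to be all of $\mathbb R$, and
$$
\Pr(|S|\le a)=F(a)-F(-a)\le\sup_y\big(\Phi(y+2a/v)-\Phi(y)\big)=2\Phi(a/v)-1 .\qquad∎
$$

## References

[1] T. Berg, O. Shayevitz, Y.-H. Kim and L. Wang, "Distributed source simulation with no communication," arXiv:1906.06970.

[2] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

[3] L. Yu and V. Y. F. Tan, "Wyner's common information under Rényi divergence measures," arXiv:1709.02168.

[4] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, 1973.

[5] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, 1975.

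[6] S. Kamath and V. Anantharam, "On non-interactive simulation of joint distributions," *IEEE Trans. Inf. Theory*, 2016.

[7] W. Kang and S. Ulukus, "A new data processing inequality and its applications in distributed source and channel coding," *IEEE Trans. Inf. Theory*, 2011.

[8] B. Ghazi, P. Kamath and M. Sudan, "Decidability of non-interactive simulation of joint distributions," *FOCS*, 2016.

[9] A. De, E. Mossel and J. Neeman, "Non interactive simulation of correlated distributions is decidable," *SODA*, 2018.

[10] H. Wang, "Polynomial sample complexity of noninteractive simulation over finite alphabets," arXiv:2611.11974.

[11] J. Hou and G. Kramer, "Informational divergence approximations to product distributions," arXiv:1302.0215.

[12] C. Schieler and P. Cuff, "A connection between good rate-distortion codes and backward DMCs," arXiv:1307.7770.

[13] J. Ao, A. Philip and A. Streltsov, "Entanglement entropy is not all you need: Asymptotic conversion without communication," arXiv:2612.36987.

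[14] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz, "Communication complexity of estimating correlations," arXiv:1901.09100.

[15] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, 1995.

[16] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Adv. Math.*, 1979.

[17] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[18] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, 2012.

[19] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Relat. Fields*, 2020.

[20] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, 2022.

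[21] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[22] E. Mossel, "Gaussian bounds for noise correlation of functions," *Geom. Funct. Anal.*, 2010.

[23] M. Kearns and L. Saul, "Large deviation methods for approximate probabilistic inference," *UAI*, 1998. A full proof appears in D. Berend and A. Kontorovich, "On the concentration of the missing mass," *Electron. Commun. Probab.*, 2013.
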